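# Charge Delocalization in Disordered Landau Levels with Short-Range Interactions at Infinite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spinless electrons projected to finitely many Landau levels, at infinite temperature and any partial filling. They move in a Gaussian random potential and have a translation-invariant, exponentially decaying interaction of arbitrary strength. We prove that their charge is not localized. Let $M(t)$ be the mean square displacement read from the disorder-averaged density correlation, maximized over the wave number. For white noise and similar short-range potentials, the running maximum of $M$ is at least of order $(\log t)^{1/4}$. If the spectral density of the potential behaves as $|k|^{-a}$ at small $k$, then along a sequence of times $M(t)$ is at least of order $t^{a/2}$ for $0<a<2$, $t/\log t$ for $a=2$, and $t^{4/(6-a)}$ for $2<a<4$. The case $a=2$ is that of unscreened charged impurities.

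## I. Introduction

For independent electrons, disorder cannot localize a whole Landau level. The nonzero Hall conductance of the level forces the localization length to diverge [1,2]. Germinet, Klein and Schenker proved that wave packets spread as a power of time [3], and there are analogous results for Chern insulators [4]. The same spreading appears in the density correlation at infinite temperature [5]. These arguments all use one-particle states, which are not available once the electrons interact.

Shukla proposed to describe disorder and interactions together by random matrices with correlated elements [6]. Her examples were a Landau level in a correlated Gaussian potential and interacting fermions, and she suggested that such correlations can produce extended states. For an interacting Landau level, Nandkishore and Potter argued by counting resonances that many-body localization is impossible [7]. Exact diagonalization supports this [8]. Kapustin and Fidkowski proved the related statement that local commuting projector Hamiltonians have no Hall conductance [9].

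The question relevant to transport is whether the *charge* moves. A failure of many-body localization does not settle it. In the disordered Hubbard chain, for instance, numerical studies find that spin spreads while charge appears frozen [10]. We know of no earlier proof of unbounded charge transport in a disordered Landau level with interactions at positive density. Here we give one at infinite temperature, for Gaussian disorder and short-range interactions of any strength. We also show how the lower bound grows with the range of the disorder correlations.

The argument has three steps. First, in a uniform electric field a density fluctuation drifts at exactly the Hall velocity, whatever the disorder and the interaction. Second, over a region of size $R$ the disorder itself supplies a nearly uniform field of size $R^{a/2-2}$. Third, the resulting drift is bounded by a *product* of two charge transfers, so these cannot both be small. For short-range disorder this comparison is exactly marginal, and the divergence comes from combining many time scales.

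Several ingredients have antecedents. Trading a uniform perturbation for a fluctuation of the disorder goes back to Harris and to Chayes, Chayes, Fisher and Spencer [11]. That a nonuniform Hall response produces dissipation is known in classical transport [12]. Prosen and Doyon obtained lower bounds on diffusion from conserved quantities and a finite propagation speed [13]. Our locality estimate is a Lieb–Robinson bound in the self-avoiding form of Chen and Lucas [14].

Section II defines the model and states the results. Section III derives the drift, and Section IV converts it into bounds on the spreading. Section V discusses two examples and Section VI concludes. The locality estimates are proved in the appendix.

## II. The Model and the Results

### A. Hamiltonian

We set $\hbar$ and the magnetic length equal to one. Let $P$ be the projection in $L^2(\mathbb R^2)$ onto $m\ge1$ Landau levels. The position operator is $r=X+\xi$. The cyclotron coordinate $\xi$ acts only on the level index. The guiding centre $X$ commutes with $P$ and $\xi$, and we orient the field so that $[X_1,X_2]=i$.

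The kernel of $P$ is smooth and has Gaussian decay. Put $\pi_r=|\phi_r\rangle\langle\phi_r|$ with $\phi_r=P(\cdot,r)$. Then $\operatorname{Tr}\pi_r=m/2\pi$ and $\int g(r)\pi_r\,dr=PgP$.

For $Q\subset\mathbb R^2$, let $\mathfrak A_Q$ be the number-conserving part of the fermion (CAR) algebra over $L^2(Q)$. The physical observables form the corresponding algebra $\mathfrak B$ over $PL^2(\mathbb R^2)$. Writing $d\Gamma$ for second quantization, the density and the charge weighted by $g$ are
$$n(r)=d\Gamma(\pi_r),\qquad \rho(g)=\int g(r)n(r)\,dr,\qquad \|\rho(g)\|\le \frac m{2\pi}\|g\|_1 . \tag{1}$$

Below, $\mathbb E$ is the disorder average, and $c,C$ are positive constants depending on the model. A possibly random observable $A$ is *localized at $r$* if $\|A\|$ has all moments and, for every $d\ge1$, there is $A_d\in\mathfrak A_{B(r,d)}$ with $\mathbb E\|A-A_d\|^2\le Ce^{-cd}$. Here $B(r,d)$ is the disc of radius $d$ about $r$.

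The Hamiltonian is
$$H=\rho(V)+\int W(r)\,dr . \tag{2}$$

*The interaction.* $W(0)\in\mathfrak B$ is any deterministic self-adjoint observable localized at the origin, and $W(r)$ is its magnetic translate. This includes the cyclotron energies and every pair potential $w$ with $\int|w(r)|e^{c|r|}dr<\infty$.

*The disorder.* $V$ is a centred Gaussian field with stationary increments, defined as a distribution up to an additive constant. For test functions of integral zero,
$$\mathbb E\,V(\varphi)^2=\int|\hat\varphi(k)|^2S(k)\frac{dk}{(2\pi)^2}. \tag{3}$$
We assume that, for some $0\le a<4$ and $k_0>0$,
$$c|k|^{-a}\le S(k)\le C|k|^{-a}\quad(|k|\le k_0),\qquad 0\le S(k)\le C\quad(|k|>k_0). \tag{4}$$

Fix a smooth radial function $0\le\vartheta\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. The dynamics on $\mathfrak B$ is
$$\tau_t(A)=\lim_{L\to\infty}e^{itH^L}Ae^{-itH^L},\qquad H^L=\rho\big(\vartheta(\cdot/L)V\big)+\int_{|r|\le L}W(r)\,dr . \tag{5}$$
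The limit exists by Lemma 1 below.

### B. The measure of transport

The infinite-temperature state $\omega$ at filling $0<\nu<1$ is the gauge-invariant quasi-free state in which every orbital is occupied with probability $\nu$. It is a trace on number-conserving observables, and it factorizes over disjoint regions. Put
$$\langle A,B\rangle=\omega(A^*B)-\omega(A^*)\omega(B),\qquad\|A\|_\omega^2=\langle A,A\rangle,\qquad \chi=\frac{m\,\nu(1-\nu)}{2\pi}.$$
Wick's rule gives
$$\langle d\Gamma(K),d\Gamma(K')\rangle=\nu(1-\nu)\operatorname{Tr}K^*K',\qquad \|\rho(g)\|_\omega^2\le\chi\|g\|_2^2 . \tag{6}$$

We measure transport by the variance of the charge carried into a smooth window:
$$M(t)=\sup_{g}\frac{\mathbb E\,\|\tau_t\rho(g)-\rho(g)\|_\omega^2}{\int|\nabla g|^2}, \tag{7}$$
where $g$ runs over nonzero real functions in $C_c^\infty(\mathbb R^2)$.

This quantity is determined by the density correlation $G(r,t)=\mathbb E\langle n(r),\tau_tn(0)\rangle$. By Section III.A, $G$ decays exponentially in $r$ and its integral is conserved. Since $G(r,0)\ge0$, Fourier transformation gives
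$$M(t)=\sup_{k\neq0}\frac2{|k|^2}\int(1-\cos k\cdot r)\,[G(r,t)-G(r,0)]\,dr\ \le\int|r|^2|G(r,t)|\,dr<\infty . \tag{8}$$
Ordinary diffusion with constant $D$ corresponds to $M(t)\approx2\chi Dt$. Localization of charge corresponds to bounded $M$.

### C. Results

Both theorems hold for every $m$, $\nu$ and $W$ as above.

**Theorem 1 (long-range correlations).** *Assume (4) with $0<a<4$. There are $c,K>0$ such that*
$$\int_T^{KR^{3-a/2}}\frac{M(t)}{t^2}\,dt\ \ge\ c\,R^{a/2-1} \tag{9}$$
*whenever $T\ge1$ and either $a\le2$, $R\ge KT$, or $a>2$, $R\ge KT^2$. Consequently, for every large $T$, the interval $[T,T^5]$ contains a time $t$ with*
$$M(t)\ \ge\ c\times\begin{cases}t^{a/2},&0<a<2,\\ t/\log t,&a=2,\\ t^{4/(6-a)},&2<a<4.\end{cases} \tag{10}$$

**Theorem 2 (short-range correlations).** *Assume (4) with $a=0$. For all large $t$,*
$$\sup_{0\le s\le t}M(s)\ \ge\ c\,(\log t)^{1/4}. \tag{11}$$

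In particular, the charges cannot be dressed into conserved quantities at a cost proportional to $\int|\nabla g|^2$. If every $\rho(g)$ had a conserved partner $\tilde\rho(g)$ with $\mathbb E\|\rho(g)-\tilde\rho(g)\|_\omega^2\le\ell^2\int|\nabla g|^2$, then $M(t)\le4\ell^2$ for all $t$.

## III. The Hall Drift

### A. Currents and locality

For smooth $g$ with bounded gradient, define
$$J_g(r)=d\Gamma\big(i[PVP,PgP]\,\pi_r\big)+\int g(r')\,i[W(r),n(r')]\,dr' . \tag{12}$$
Because $W$ conserves particle number, $J_g(r)$ depends only on $\nabla V$ and $\nabla g$. We write $J(r)$ for the choice $g=r_1$. It is a translation-covariant current density in the first direction.

**Lemma 1.** *Let $f,g$ be deterministic smooth functions with gradients bounded by a fixed constant, and replace $V$ by $V+f$. For a sufficiently large $v$, put $d(t)=v(1+|t|)$ if $a\le2$, and $d(t)=v(1+t^2)$ if $a>2$. The following hold uniformly in $f$, $g$ and $r$.*

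*(i) The limit (5) exists almost surely and defines a strongly continuous group of automorphisms preserving $\omega$. It depends only on the gradient of the potential and is covariant under translations.*

*(ii) If $A\in\mathfrak B$ is localized at $r$ and $d\ge d(t)$, then $\tau_tA$ is within mean square distance $Ce^{-cd}$ of an element of $\mathfrak A_{B(r,d)}$. For $A=n(r)$, this element is a fixed function of the gradient of the potential in $B(r,d)$.*

*(iii) $J_g(r)$ is localized at $r$. It changes by at most $Ce^{-cd}$ in mean square if $\nabla f$ and $\nabla g$ are changed only outside $B(r,d)$. For $g\in C_c^\infty$,*
$$\frac d{dt}\tau_t\rho(g)=\tau_t\dot\rho(g),\qquad\dot\rho(g):=\int J_g(r)\,dr . \tag{13}$$

The proof is in the appendix. We record two consequences.

First, let $A$ and $B$ be localized at $r$ and $r'$. Since $\omega$ factorizes over disjoint regions,
$$\mathbb E|\langle\tau_sA,\tau_{s'}B\rangle|\le Ce^{-c|r-r'|}\qquad\text{if } |s|,|s'|\le t,\quad|r-r'|\ge3d(t). \tag{14}$$

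Second, the overlap $\mathcal N(A)=\int\langle n(r),A\rangle\,dr$ of a localized observable with the total charge is conserved:
$$\mathcal N(\tau_tA)=\mathcal N(A). \tag{15}$$
To see this, put $h_L=\vartheta(\cdot/L)$. By (13),
$$\langle\rho(h_L),\tau_tA\rangle-\langle\rho(h_L),A\rangle=-\int_0^t ds\int\langle J_{h_L}(r),\tau_sA\rangle\,dr .$$
The current $J_{h_L}(r)$ is exponentially small in $L$ for $|r|\le L/2$, by Lemma 1(iii). The remaining $r$ are controlled by (14). Letting $L\to\infty$ gives (15).

### B. Uniform electric field

In the potential $V+\epsilon r_2$, with $|\epsilon|\le1$, define
$$\Phi_t^\epsilon(h)=\int\langle\rho(h),\tau_tJ(r)\rangle\,dr,\qquad h\in C_c^\infty . \tag{16}$$
This is the total current carried at time $t$ by an initial density fluctuation of shape $h$.

**Lemma 2.** *For every $t$,*
$$\mathbb E\,\Phi_t^\epsilon(h)=\chi\,\epsilon\int h . \tag{17}$$

*Proof.* The gradient of $V+\epsilon r_2$ is stationary. Covariance and (15) therefore give, for each $r'$,
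$$\int\mathbb E\langle n(r'),\tau_tJ(r)\rangle\,dr=\int\mathbb E\langle n(r'-r),\tau_tJ(0)\rangle\,dr=\mathbb E\,\mathcal N(J(0)).$$

The interaction does not contribute to $\mathcal N(J(0))$. Indeed, the trace property and number conservation give
$$\mathcal N\big([W(0),n(r')]\big)=\lim_{L\to\infty}\omega\big([\rho(h_L),W(0)]\,n(r')\big)=0 .$$

The other term of $J(0)$ is linear in the potential, and $V$ is centred. By (6),
$$\mathbb E\,\mathcal N(J(0))=\epsilon\,\nu(1-\nu)\operatorname{Tr}\big(i[Pr_2P,Pr_1P]\,\pi_0\big).$$
Now $i[Pr_2P,Pr_1P]=P+i[P\xi_2P,P\xi_1P]$. This operator is translation invariant, so its trace against $\pi_0$ is its trace per unit area. The first term gives $m/2\pi$. The second is a commutator of $m\times m$ matrices in the level index and gives zero. ∎

Only the field inside the light cone matters. We write $O(R^{-\infty})$ for a quantity smaller than every power of $1/R$.

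**Lemma 3.** *Let $R\ge d(t)$, and let $h$, with $|h|\le1$, be supported in $B(z,2R)$. Let $f$ and $g\in C_c^\infty$ have gradients bounded as in Lemma 1, with $\nabla f=(0,\epsilon)$ and $\nabla g=(1,0)$ on $B(z,10R)$. Then, uniformly in these choices,*
$$\mathbb E\,\Big|\langle\rho(h),\tau_t\dot\rho(g)\rangle_{V+f}-\Phi^\epsilon_t(h)\Big|=O(R^{-\infty}), \tag{18}$$
*where the subscript indicates the potential used in the first term.*

*Proof.* The first term is $\int\langle\tau_{-t}\rho(h),J_g(r)\rangle\,dr$, and the second has the same form. In both, the region $|r-z|\ge5R$ is negligible by (14). By Lemma 1(ii), the two versions of $\tau_{-t}\rho(h)$ agree up to an exponentially small error. By Lemma 1(iii), so do the two currents for $|r-z|<5R$. ∎

### C. The field supplied by the disorder

We now remove the external field. Put
$$h_R=\vartheta(r/R),\qquad x_L=r_1\vartheta(r/L),\qquad y_L=r_2\vartheta(r/L).$$
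The gradients of $x_L$ and $y_L$ are bounded uniformly in $L$. Moreover,
$$\|\nabla h_R\|_2=C,\qquad \|h_R\|_2=CR,\qquad \|\nabla x_L\|_2=CL,\qquad \|x_L\|_2=CL^2 .$$

**Lemma 4.** *For every large $R$ there is a function $\sigma_R$ of $\nabla V$, with $|\sigma_R|\le1$, such that in the potential $V$*
$$\mathbb E\big[\sigma_R\,\langle\rho(h_R),\tau_t\dot\rho(x_L)\rangle\big]\ \ge\ cR^{a/2} \tag{19}$$
*for all $L\ge10R$ and all $t$ with $d(t)\le R$.*

*Proof.* By Lemma 3 with $\epsilon=0$, it suffices to treat $L=10R$. Let $F(V)=\langle\rho(h_R),\tau_t\dot\rho(x_{10R})\rangle$. It is real because $\omega$ is a trace, and $\mathbb EF^2\le CR^C$.

We use the Cameron–Martin theorem [15]. If
$$\|f\|_S^2:=\int\frac{|\hat f(k)|^2}{S(k)}\frac{dk}{(2\pi)^2}<\infty,$$
then there is a centred Gaussian functional $\Xi$ of $\nabla V$, of variance $\kappa^2=\|f\|_S^2$, such that for real $z$
$$\mathbb E\,F(V+zf)=\mathbb E\big[F(V)\,e^{z\Xi-z^2\kappa^2/2}\big].$$

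Define $f_R$ by $\hat f_R(k)=\vartheta(2k/k_0)\,\hat y_{10R}(k)$. By (4) and scaling, $\|f_R\|_S^2\le CR^{4-a}$. We take $f=\epsilon_Rf_R$ with $\epsilon_R=R^{a/2-2}$, so that $\kappa\le C$.

Since $\hat y_1$ is a Schwartz function, $f_R-y_{10R}$ is $O(R^{-\infty})$ in $L^1$ and in $C^1$. By (1), replacing $f_R$ by $y_{10R}$ changes each $H^L$ by $O(R^{-\infty})$ in norm. As $|t|\le CR$, it changes the expectation of $F$ by $O(R^{-\infty})$.

Lemmas 2 and 3 now show that the entire function
$$Z(z)=\mathbb E\big[F\,e^{z\Xi-z^2\kappa^2/2}\big]-z\,\chi\,\epsilon_R\int h_R$$
is $O(R^{-\infty})$ on $[-1,1]$. On $|z|\le2$ it is at most $CR^C$, by the Cauchy–Schwarz inequality. Apply the maximum principle to $\log|Z|$ in the disc $|z|<2$ slit along $[-1,1]$. With $\theta>0$ the harmonic measure of the slit seen from $i$,
$$|Z(i)|\le\Big(\max_{[-1,1]}|Z|\Big)^{\theta}\Big(\max_{|z|=2}|Z|\Big)^{1-\theta}=O(R^{-\infty}).$$
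Taking the imaginary part gives
$$e^{\kappa^2/2}\,\mathbb E[F\sin\Xi]=\chi\,\epsilon_R\int h_R+O(R^{-\infty}).$$
Since $\epsilon_R\int h_R\ge\pi R^{a/2}$, the choice $\sigma_R=\sin\Xi$ proves (19). ∎

The weight $\sigma_R$ is bounded, whereas linear response would give the unbounded weight $\Xi$. This is what allows us to work with the plain disorder average in (7).

## IV. From Drift to Spreading

### A. Decomposition over time scales

For fixed disorder, $\tau_t$ induces a unitary group $U_t=e^{it\mathcal L}$ for the inner product $\langle\cdot,\cdot\rangle$, and $i\mathcal L\rho(g)=\dot\rho(g)$. Define the commuting normal operators
$$\Pi_s=\frac1s\int_0^sU_t\,dt,\qquad\psi_s=(U_s-1)\Pi_s,\qquad q_s=1+\frac{1+U_s}2+\Big(\frac{1+U_s}2\Big)^2 .$$
They satisfy $\|\Pi_s\|\le1$ and $\|q_s\|\le3$.

From $i\mathcal L\Pi_s=(U_s-1)/s$ and $\Pi_{2s}=\Pi_s(1+U_s)/2$ we obtain
$$i\mathcal L(\Pi_s^3-\Pi_{2s}^3)=-\frac{\psi_s^2q_s}{2s}.$$
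Since $\|\mathcal L\Pi_s^3\|\le2/s$, the dyadic sum telescopes in norm:
$$i\mathcal L\,\Pi_T^3=-\sum_{s=T,2T,4T,\dots}\frac{\psi_s^2q_s}{2s}. \tag{20}$$

The operator $\Pi_T^3$ is an average of $U_t$ over $0\le t\le3T$. Averaging (19) in the same way and inserting (20), we find
$$cR^{a/2}\le\sum_{s=T,2T,\dots}\frac1{2s}\Big|\mathbb E\big[\sigma_R\langle\psi_s^*\rho(h_R),\,q_s\psi_s\rho(x_L)\rangle\big]\Big| \tag{21}$$
for all large $R\ge d(3T)$ and all $L\ge10R$. Each term contains two charge transfers. By (6) and (7), each of them obeys
$$\mathbb E\|\psi_s^*\rho(g)\|_\omega^2=\mathbb E\|\psi_s\rho(g)\|_\omega^2\le\min\big\{M(s)\|\nabla g\|_2^2,\ 4\chi\|g\|_2^2\big\}. \tag{22}$$

### B. Long-range correlations: proof of Theorem 1

Take $L=10R$ in (21). The Cauchy–Schwarz inequality and (22) give
$$cR^{a/2}\le CR\sum_{s=T,2T,\dots}\frac{\min\{M(s),R^2\}}s .$$
Apply this with each $T'\in[T,2T]$ in place of $T$, and integrate against $dT'/T'$. For large $R\ge d(6T)$ we obtain
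$$\int_T^\infty\frac{\min\{M(t),R^2\}}{t^2}\,dt\ge cR^{a/2-1}.$$
The times $t>KR^{3-a/2}$ contribute at most $K^{-1}R^{a/2-1}$. Taking $K$ large proves (9).

Next choose $R=KT$ if $a\le2$, and $R=KT^2$ if $a>2$. For large $T$, the upper limit $\Theta=KR^{3-a/2}$ is below $T^5$. In the three cases $a<2$, $a=2$ and $a>2$ we have, respectively,
$$\int_T^\Theta t^{a/2-2}dt\le CR^{a/2-1},\qquad\int_T^\Theta\frac{dt}{t\log t}\le C,\qquad\int_T^\Theta t^{\frac4{6-a}-2}dt\le CR^{a/2-1}.$$
If (10) failed throughout $[T,\Theta]$ with a sufficiently small constant, these bounds would contradict (9). ∎

### C. Short-range correlations: proof of Theorem 2

For $a=0$ the preceding argument gives only a constant, with a different window at each time scale. We must show that different time scales contribute to the charge transfer into one and the same window.

Let $N=\lfloor\log_2t\rfloor$ and $\bar M=1+\sup_{s\le t}M(s)$. We may assume $\bar M\le N$. For $j\ge0$ put $R_j=7v2^j\ge d(6\cdot2^j)$, and fix $\Lambda=20R_N$. Define
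$$w_{pj}^2=\mathbb E\|\psi_{2^j}\rho(h_{R_p})\|_\omega^2,\qquad w_j^2=\Lambda^{-2}\,\mathbb E\|\psi_{2^j}\rho(x_\Lambda)\|_\omega^2 .$$

**Step 1: the time scales add in squares.** On the spectrum of $\mathcal L$ we have $|\psi_s(\lambda)|\le\min\{s|\lambda|,\,4/(s|\lambda|)\}$. Hence
$$\sum_{j=0}^N|\psi_{2^j}(\lambda)|^2\le C\min\{1,t^2\lambda^2\}\le\frac Ct\int_0^t|e^{is\lambda}-1|^2ds .$$
The spectral theorem and (7) give, for every $p$,
$$\sum_{j=0}^Nw_{pj}^2\le C\bar M,\qquad\sum_{j=0}^Nw_j^2\le C\bar M . \tag{23}$$

Now take integers $N/8\le p\le l\le N/4$, and use (21) with $T=2^p$, $R=R_p$ and $L=10R_l$. It reads $c\le\sum_{j\ge p}|b_j|$, where
$$b_j=\frac1{2s}\,\mathbb E\langle A,\,q_s\psi_s\rho(x_L)\rangle,\qquad s=2^j,\qquad A=\sigma_{R_p}\psi_s^*\rho(h_{R_p}).$$

**Step 2: the terms with $j>l$.** By (22),
$$|b_j|\le C\,2^{l-j}\,w_{pj}\sqrt{\bar M}\quad(l<j\le N),\qquad\sum_{j>N}|b_j|\le C\sum_{j>N}2^{p+2l-j}\le C2^{-N/4}. \tag{24}$$

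**Step 3: the terms with $p\le j\le l$.** We claim that
$$|b_j|\le Cw_jw_{pj}+C2^{-j}\sqrt{\bar M}. \tag{25}$$

Introduce the translates
$$A_z=\sigma_{R_p}\big(V(\cdot+z)\big)\,\psi_s^*\rho\big(h_{R_p}(\cdot-z)\big).$$
We have $s^{-1}\psi_s\rho(g)=\Pi_s^2\dot\rho(g)$. Thus $s^{-1}\langle A_z,q_s\psi_s\rho(g)\rangle$ is an integral of
$$\sigma_{R_p}\big(V(\cdot+z)\big)\,\big\langle\rho(h_{R_p}(\cdot-z)),\,\tau_{t'}\dot\rho(g)\big\rangle$$
against a signed measure in $t'\in[0,6s]$ of bounded total variation.

Suppose $\nabla g=(1,0)$ on $B(z,10R_j)$. Lemma 3 then replaces the bracket by $\Phi^0_{t'}(h_{R_p}(\cdot-z))$, with error $O(R_j^{-\infty})$. After this replacement the expectation depends neither on $g$ nor, by stationarity, on $z$. This applies to $z=0$, $g=x_L$, because $j\le l$. It also applies to $|z|\le\Lambda/2$, $g=x_\Lambda$. Therefore
$$b_j=\frac1{2s}\,\mathbb E\langle A_z,\,q_s\psi_s\rho(x_\Lambda)\rangle+O(R_j^{-\infty}),\qquad|z|\le\Lambda/2 . \tag{26}$$

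Average (26) over the set $\mathcal Z$ of points of $20R_j\mathbb Z^2$ in $B(0,\Lambda/2)$. There are at least $c(\Lambda/R_j)^2$ of them. By (14) and $|\sigma_{R_p}|\le1$, the corresponding $A_z$ are almost orthogonal:
$$\mathbb E\Big\|\sum_{z\in\mathcal Z}A_z\Big\|_\omega^2\le|\mathcal Z|\,\big(w_{pj}^2+O(R_j^{-\infty})\big).$$
The Cauchy–Schwarz inequality now gives
$$|b_j|\le\frac{C\Lambda}{s\,|\mathcal Z|^{1/2}}\;w_j\,\big(w_{pj}+O(R_j^{-\infty})\big)+O(R_j^{-\infty}).$$
The prefactor is at most $CR_j/s\le C$. Together with (23), this proves (25).

**Step 4: choice of scales.** For large $N$ the errors in (24) and (25) sum to $o(1)$. Hence
$$c\le\sum_{j=p}^lw_jw_{pj}+\sqrt{\bar M}\sum_{j=l+1}^N2^{l-j}w_{pj}. \tag{27}$$

The range $[N/8,N/4]$ contains at least $c\sqrt N$ disjoint blocks of $\lfloor\sqrt N\rfloor$ consecutive integers. By (23), one such block $I$ satisfies $\sum_{j\in I}w_j^2\le C\bar M/\sqrt N$. Let $p$ be its first element. For every $l\in I$, the first sum in (27) is then at most $C\bar MN^{-1/4}$.

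Average the second term of (27) over $l\in I$. The weights $\beta_j=\sum_{l\in I,\,l<j}2^{l-j}$ satisfy $\beta_j\le1$ and $\sum_j\beta_j\le|I|$, so $\sum_j\beta_j^2\le|I|$. By (23), the average is
$$\frac{\sqrt{\bar M}}{|I|}\sum_{j\le N}\beta_jw_{pj}\le\frac{C\bar M}{\sqrt{|I|}}\le C\bar MN^{-1/4}.$$
Thus $\bar M\ge cN^{1/4}$, which proves (11). ∎

## V. Examples

### A. Impurities with a finite correlation length

The quantum Hall example of [1,6] is the lowest Landau level with
$$\mathbb E\,V(r)V(r')=\frac{V_0^2}{2\pi\sigma^2}\,e^{-|r-r'|^2/2\sigma^2},\qquad S(k)=V_0^2e^{-\sigma^2|k|^2/2}.$$
White noise is the case $\sigma=0$. Condition (4) holds with $a=0$, so Theorem 2 applies.

By (8), the second absolute moment of the infinite-temperature density correlation is unbounded in time. This holds for every $V_0>0$, every correlation length, every partial filling and every exponentially decaying interaction. No ratio of disorder to interaction, however large, localizes the charge.

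### B. Remote charged donors

Consider donors placed at random in a plane at distance $d$ from the electrons. If their density fluctuations are treated as Gaussian and their potential is not screened, then
$$S(k)=\text{const}\cdot\frac{e^{-2d|k|}}{|k|^2}.$$
This is the case $a=2$, and Theorem 1 gives $M(t)\ge ct/\log t$ at arbitrarily large times. The interaction between the electrons must still be of short range.

It is instructive to compare with a classical particle that diffuses while drifting along the equipotentials of $V$. Its mean square displacement grows essentially as $t\sqrt{\log t}$ for $a=2$ [16], and is predicted to grow as $t^{4/(6-a)}$ for $2<a<4$ [17]. For $a\ge2$, our lower bounds for the closed quantum system reach these classical exponents. They use no assumption of dephasing, chaos or local equilibration.

## VI. Conclusion

Charge in a Landau level with Gaussian disorder of the form (4) is delocalized at infinite temperature, for every translation-invariant short-range interaction. The form of the lower bound depends on the disorder only through the exponent $a$. The interaction enters only through constants.

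Several questions remain open. For $a<2$ our bounds are presumably far from the true growth. The power laws are proved along a sequence of times. Since $M(t)$ involves a supremum over wave numbers, we do not obtain a positive Kubo conductivity at $k=0$. Finite temperature, unscreened interactions between the electrons, and many-body level statistics are not treated.

## Appendix: Proof of Lemma 1

### 1. Local size of the potential

For $x\in\mathbb Z^2$, let $1_x$ be the indicator of the unit cell at $x$. Let $Q_{x,l}$ be the union of the cells $y$ with $|y-x|_\infty\le l$. Choose $u\in C_c^\infty$ whose lattice translates $u_x$ sum to one. Choose $\tilde u\in C_c^\infty$ equal to one on a square containing the supports of $u_0$ and its neighbours. Put
$$V_x=V(u_x),\qquad\eta_x=\|\tilde u_x\nabla V\|_{H^{-3}},\qquad\zeta_x=1+\sum_ye^{-|x-y|}\eta_y .$$

A test function of integral zero in a square is the divergence of a test field in that square with comparable $C^3$ norm. Hence, for neighbouring $x,y$ and smooth $\varphi$,
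$$|V_x-V_y|\le C\eta_x,\qquad|(V-V_x)(u_x\varphi)|\le C\eta_x\|\varphi\|_{C^3(\operatorname{supp}u_x)} . \tag{A1}$$
By duality, the second bound also holds for operator-valued $\varphi$.

By (4), $\mathbb E\eta_x^2\le C\int|k|^2(1+|k|^2)^{-3}S(k)\,dk<\infty$. As $\zeta_x-1$ is a seminorm of a Gaussian field,
$$\mathbb E\,\zeta_x^n\le C^n\sqrt{n!}. \tag{A2}$$

For $a\le2$ and distinct sites $x_1,\dots,x_n$ we have the stronger bound
$$\mathbb E\prod_{j=1}^n\zeta_{x_j}^2\le C^n. \tag{A3}$$
To prove it, consider the seminorm $Y=\big(\sum_j(\zeta_{x_j}-1)^2\big)^{1/2}$, for which $\mathbb EY^2\le Cn$. On a Cameron–Martin direction $f$,
$$Y(f)^2\le C\sum_y\eta_y(f)^2\le C\|\nabla f\|_{H^{-3}}^2\le C\|f\|_S^2,$$
because $|k|^2(1+|k|^2)^{-3}S(k)$ is bounded when $a\le2$. Gaussian concentration [15] then gives $\mathbb P(Y>\mathbb EY+y)\le e^{-cy^2}$, and so $\mathbb EY^{2n}\le(Cn)^n$. The arithmetic–geometric mean inequality yields (A3).

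Adding a deterministic function with bounded gradient changes each $\eta_x$ by at most a constant. It therefore preserves (A2) and (A3).

### 2. Local terms

We rewrite the Hamiltonian so that only gradients of $V$ can move a support. Let $D=\sum_xV_x1_x$ and $P^\perp=1-P$. Adding the one-body term $P^\perp DP^\perp$ does not change the dynamics on $\mathfrak B$. Since $PP^\perp=0$,
$$PVP+P^\perp DP^\perp=D+\sum_xK_x,$$
$$K_x=P\,(V-D)u_x\,P-\big[P1_xP\,(D-V_x)P^\perp+\text{h.c.}\big].$$
The evolution generated by the multiplication operator $D$ preserves every $\mathfrak A_Q$. On $\mathfrak A_Q$ it depends only on differences of the $V_x$ in $Q$.

Each $K_x$ is trace class and depends only on $\nabla V$. Approximate it by restricting $D-V_x$ to $Q_{x,l}$ and compressing the result to $L^2(Q_{x,l})$. Differences of successive approximants decompose $K_x$ into local pieces. Their trace norms are controlled by (A1) and the Gaussian decay of $\pi_r$ and its derivatives. Decompose the integral of $W(r)$ over each cell in the same way.

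The Hamiltonian becomes $d\Gamma(D)+\sum_{x,l}h_{x,l}$, where, for some $\mu>0$,
$$h_{x,l}=h_{x,l}^*\in\mathfrak A_{Q_{x,l}},\qquad\|h_{x,l}\|\le C\zeta_xe^{-\mu l}. \tag{A4}$$
The term $h_{x,l}$ depends only on $\nabla V$ within a fixed distance of $Q_{x,l}$.

### 3. Propagation

Label the terms by $\alpha=(x,l)$. For a summable family $\mathcal S$, let $\tau^{\mathcal S}$ be generated by $d\Gamma(D)+\sum_{\alpha\in\mathcal S}h_\alpha$. We take $t\ge0$, as negative times are identical. For $\mathcal S'\subset\mathcal S$, Duhamel's formula gives
$$\|\tau_t^{\mathcal S}B-\tau_t^{\mathcal S'}B\|\le\sum_{\alpha\in\mathcal S\setminus\mathcal S'}\int_0^t\|[h_\alpha,\tau_s^{\mathcal S'}B]\|\,ds . \tag{A5}$$

Let $B$ be supported in $Q_{0,d/2}$, and let $\mathcal S_d$ be the finite family of terms supported in $Q_{0,d}$. Apply (A5) with $\mathcal S'=\mathcal S_d$, and treat each commutator as follows.

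* If $Q_\alpha$ meets $Q_{0,d/2}$, bound it by $2\|h_\alpha\|\|B\|$.
* Otherwise, delete from the evolution every term whose support meets $Q_\alpha$. The evolved $B$ then commutes with $h_\alpha$. Bound the change by (A5) and repeat.

The procedure terminates and gives
$$\|\tau_t^{\mathcal S}B-\tau_t^{\mathcal S_d}B\|\le\Gamma\|B\|,\qquad\Gamma=\sum_{n\ge1}\frac{(2t)^n}{n!}\sum_{\alpha_1,\dots,\alpha_n}\prod_{j=1}^n\|h_{\alpha_j}\| . \tag{A6}$$
Here $\alpha_1\notin\mathcal S_d$, the other $\alpha_j$ belong to $\mathcal S_d$, and $Q_{\alpha_n}$ meets $Q_{0,d/2}$. Consecutive supports meet. Because of the deletions, nonconsecutive supports are disjoint.

For given radii $l_1,\dots,l_n$ there are at most $d^2C^n\prod_j(1+l_j)^4$ such chains. Each satisfies $\sum_j(2l_j+1)\ge d/2-1$. Consequently
$$\sum_{\alpha_1,\dots,\alpha_n}\prod_je^{-\mu l_j}\le C^ne^{-cd}.$$

The centres $x_j$ with odd index are distinct, and so are those with even index. For $a\le2$, the Cauchy–Schwarz inequality and (A3) give $\mathbb E\prod_j\zeta_{x_j}\le C^n$. For every $a<4$, Hölder's inequality and (A2) give the bound $C^n\sqrt{n!}$. Therefore
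$$\mathbb E\,\Gamma\le Ce^{Ct-cd}\quad(a\le2),\qquad\mathbb E\,\Gamma\le Ce^{Ct^2-cd}\quad(a<4). \tag{A7}$$

*Part (i).* By (A7) and the Borel–Cantelli lemma, $\tau_t^{\mathcal S_d}$ converges almost surely as $d\to\infty$, strongly and locally uniformly in $t$.

Decompose $H^L$ in the same way. For $d=\lfloor L/2\rfloor$ and large $L$, its terms in $\mathcal S_d$ coincide with those of $H$. Its other terms obey (A4) with $\zeta_x$ replaced by variables whose second moments are at most polynomial in $L$. These enter only the first factor of each chain in (A6). Hence the evolutions in (5) have the same limit.

The same reasoning applies if the centre of the cutoff or the additive constant in $V$ is changed. This gives dependence on $\nabla V$ alone, and covariance under all translations. Each evolution in (5) preserves $\mathfrak B$ and the trace $\omega$, and so does the limit.

*Part (ii).* Replace $A$ by a local approximant, and apply (A6) around the lattice point nearest to $r$, with a square well inside $B(r,d)$. The left side of (A6) is also at most $2\|B\|$. The Cauchy–Schwarz inequality and (A7) give the stated mean square bound once $v$ is large. The finite evolution uses only the gradient of the potential in $B(r,d)$.

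*Part (iii).* In (12), subtract $g(r)$ from $g$. Subtract $V_x$ from $V$, where $x$ is the cell of $r$, and insert the partition $\sum_yu_y=1$. The locality claims now follow from (A1), (A2), the Gaussian decay of the kernel of $P$, and the localization of $W(r)$.

Finally, let $g\in C_c^\infty$. Since $\int\pi_r\,dr=P$, the commutator $i[H^L,\rho(g)]$ converges in norm to $\int J_g(r)\,dr$. Passing to the limit in the integrated Heisenberg equation gives (13). ∎
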